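\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Variable-width confidence intervals in Gaussian regression that are valid after every symmetric selection rule}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\large ABSTRACT}
\end{center}

\noindent Confidence intervals for $p$ regression coefficients that remain valid however a coefficient is selected have lengths of order $\sqrt{\log p}$ standard errors. Farchione and Kabaila, 2010, found that a negative result about intervals based on penalized estimators is due in part to the use of fixed widths. We show that variable widths can also remove almost the whole price of selection, for the rules that take no notice of the order in which the regressors are listed. We construct one list of intervals that is valid after {\sl every} such rule, in finite samples and for fixed coefficients. For fixed designs, the rule may be any symmetric function of the standardized estimates. For exchangeable random designs, it may use all of the data.

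As $p\to\infty$, under conditions on the design, each interval whose estimate is not isolated approaches the smallest length that this kind of validity permits. This is the length of the shortest credible interval when the prior is the unknown empirical distribution of the coefficients. Unless the coefficients are extremely widely scattered, the limiting average length of the 95\% intervals is at most 1.053 times the length of the standard interval, which makes no allowance for selection. Under sparsity, the intervals can be enlarged to have ordinary coverage as well, and to include the hard thresholding, LASSO, adaptive LASSO and SCAD estimators with diverging thresholds. They are then 15\% shorter on average than the standard interval, which is the largest saving possible.

\section{Introduction}

P\"otscher and Schneider \cite{PS} showed that fixed-width confidence intervals based on penalized maximum likelihood estimators are longer than the standard interval. Farchione and Kabaila \cite{FK} responded with two observations. The first is that, for conservative tuning, the picture changes when the width may depend on the data. The second is that a regression has many coefficients, so that a gain for most of them can outweigh a loss for a few.

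Both papers concern coverage of a coefficient that is named in advance. In practice, a penalized estimator is also used to decide which coefficients to discuss, and the way in which this is done is seldom recorded. The intervals of Berk et al.\ \cite{Berk} allow for any selection rule. For $p$ orthogonal regressors, their length is asymptotic to $2\sqrt{2\log p}$ standard errors. The false coverage rate adjustments of Benjamini and Yekutieli \cite{BY} and Xu, Wang and Ramdas \cite{XWR} give lengths of order $\sqrt{\log(ep/r)}$ when $r$ coefficients are selected. Conditional intervals \cite{Lee} and locally simultaneous intervals \cite{ZF} need the rule to be specified, and the former can have infinite expected length \cite{HT,KL}.

How much of the factor $\sqrt{\log p}$ is really needed when the rule is unknown? Most automatic rules are {\sl symmetric}: if the regressors are relabelled, the selection is relabelled in the same way. We show that, for such rules, the two observations of \cite{FK} lead to the removal of this factor. In Section 3, we construct variable-width intervals that are valid in finite samples after every symmetric rule. In Section 4, we show that all of these intervals, except those with isolated estimates, are asymptotically as short as possible. We also show that their limiting average length is at most 5.3\% above that of the standard 95\% interval, with no sparsity assumption. In Section 5, we show that the factor $\sqrt{\log p}$ returns if the intervals have a common width, if the rule is unrestricted, or if the coefficients are too widely scattered. In Section 6, we return to intervals that include the penalized estimators.

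It is well known that a posterior distribution needs no adjustment for selection, provided that the parameters really are drawn from the prior (Dawid \cite{Dawid}, Efron \cite{Efron}). Our results give a frequentist counterpart of this fact, with no prior. The closest earlier work is as follows. Weinstein \cite{W}, extending Greenshtein and Ritov \cite{GR}, identifies the best symmetric procedure for a given selection rule when the unordered parameter values are known. He leaves open whether such oracles can be matched without this knowledge. We obtain a result of that kind for intervals that must serve all symmetric rules at once. Xiang, Soloff and Fithian \cite{XSF} give a frequentist meaning to the local false discovery rate, and the distribution $G_x$ of Section 4 is its analogue for the value of a coefficient. Armstrong, Koles\'ar and Plagborg-M{\o}ller \cite{AKP} obtain asymptotic coverage on average over the coefficients, or over those whose estimates fall in a specified range. From Ignatiadis and Wager \cite{IW}, who treat randomly drawn parameters, we borrow the device of maximizing over a confidence set for the mixing distribution.

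\section{The models and the selection rules considered}

Let $\phi$ and $\Phi$ denote the $N(0,1)$ density and distribution function, and define $z_\gamma$ by $\Phi(z_\gamma)=1-\gamma$. The length of an interval $I$ is $|I|$. Throughout, $p\ge3$, $0<\alpha<1/2$, $0<\delta<1$ and
\[
L=\log p,\qquad h=1/L,\qquad M=\sqrt{2\log(8p/\delta)} .
\]
We consider two models. In each, $D$ is an $n\times p$ matrix, $U\sim N(0,I_n)$ and $\sigma>0$ is unknown. We write $d$ for the data that the selection rule may use.

\medskip
\noindent{\sl Model F (fixed design).} Here $Y=D\beta+\sigma U$, where $D$ has rank $p<n$. Let $v_j^2$ be the $j$th diagonal entry of $(D^TD)^{-1}$, and let $\hat\beta$ and $\hs^2$ be the usual unbiased estimators. Put $\theta_j=\beta_j/v_j$ and $X_j=\hat\beta_j/v_j$, so that $X\sim N(\theta,\sigma^2R)$ for a known correlation matrix $R$. An interval for $\theta_j$ becomes one for $\beta_j$ on multiplication by $v_j$. We take $d=(X,\hs)$, and relabelling permutes the components of $X$. The setting of \cite{FK,PS} is $R=I$.

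\medskip
\noindent{\sl Model R (random design).} Here $Y=D\theta+\sigma U$, where $D$ is independent of $U$ and has a known distribution with exchangeable columns. We take $d=(D,Y)$, and relabelling permutes the columns of $D$. The estimators $X$ of $\theta$ and $\hs$ of $\sigma$ are specified in Lemma 1.

\medskip
A list of $p$ statistics, or of $p$ random sets, is {\sl symmetric} if relabelling $d$ permutes the list in the same way. A {\sl selection rule} is a list $w_1(d),\ldots,w_p(d)$ of nonnegative numbers with sum at most 1. We interpret $w_i$ as the probability that coefficient $i$ is chosen. In Model F, symmetric rules include ranking the $t$ statistics, and thresholding them at any level that depends symmetrically on $d$. In Model R, they also include selection by the LASSO, SCAD, stepwise or best subset regression, tuned by cross-validation or an information criterion, with ties treated symmetrically.

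We call intervals $C_1,\ldots,C_p$ {\sl $(\alpha,\delta)$-valid} if, for every $(\theta,\sigma)$ and every symmetric selection rule,
\begin{equation}\label{valid}
E\sum_{i=1}^p w_i\,\one(\theta_i\notin C_i)\ \le\ \alpha\,E\sum_{i=1}^p w_i+\delta .
\end{equation}
If a rule makes a choice with probability $\pi$, then \eqref{valid} bounds the noncoverage probability, given that a choice is made, by $\alpha+\delta/\pi$. If a set $S$ is selected symmetrically, then the weights $w_i=\one(i\in S)/\max(\#S,1)$ show that the false coverage rate is at most $\alpha+\delta$. When the intervals are symmetric, the rule may inspect them before choosing. It may even have been designed with knowledge of the unordered values of the $\theta_j$. The requirement \eqref{valid} does not by itself give coverage of a coefficient named in advance; that property is added in Section 6.

Let $f$ be the density of $d$ with respect to a measure $\nu$. In Model F, $\nu$ is Lebesgue measure. In Model R, it is the product of the distribution of $D$ and Lebesgue measure. In both cases, relabelling preserves $\nu$. Let $d^{ij}$ denote $d$ with the labels $i$ and $j$ exchanged. We treat the two models together by means of the following conditions.

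\medskip
\noindent{\bf Condition A.} The estimator $X$ is symmetric, and $\hs>0$ is unchanged by relabelling. There are known constants $c\ge1$, $\rho\ge0$ and $\epsilon\ge0$ with the following property. For each $(\theta,\sigma)$ there is a normal vector $Z$, with $N(0,1)$ components and covariance matrix at most $cI$, such that with probability at least $1-\delta/2$ both of the following hold.
\begin{enumerate}
\item[(A1)] $\|Z\|_\infty\le M$ and $\|X-\theta-\sigma Z\|_\infty+M|\hs-\sigma|\le\rho\hs$.
\item[(A2)] $f(d)\le e^\epsilon f(d^{ij})$ for all $i,j$ such that $|X_i-X_j|\le h\hs$.
\end{enumerate}

\noindent{\bf Condition B.} Condition A holds with $\delta=1/p$ and, as $p\to\infty$, with $c=O(1)$, $\rho=o(1/L)$ and $\epsilon=o(1)$.

\medskip
Validity requires only Condition A. Condition B is used to study lengths.

\begin{lemma}
Condition A holds in Model F for every design. It holds in Model R, with the least squares estimator $X$ and the usual $\hs$, whenever $D$ has rank $p<n$ almost surely. Condition B holds in each of the following cases.
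\begin{enumerate}
\item[(i)] Model F, where the eigenvalues of $R$ are bounded away from 0 and $\infty$, and $(n-p)/L^4\to\infty$.
\item[(ii)] Model R with least squares, where $D$ has independent $N(0,1/n)$ entries and $n/(pL^3)\to\infty$.
\item[(iii)] Model R with these entries, where $p$ may exceed $n$, the parameter $\theta$ is restricted to have at most $s$ nonzero components, $s\ge1$ and $sL^2=o(\sqrt n)$. Here $X$ and $\hs$ are obtained from the debiased square-root LASSO.
\end{enumerate}
\end{lemma}

\noindent Appendix A contains the proof and defines the estimators for case (iii).

\section{Variable-width confidence intervals that are valid after every symmetric selection rule}

Divide the line into the {\sl cells} $[lh\hs,(l+1)h\hs)$, $l\in\mathbb Z$. Let $W_i$ be the cell containing $X_i$, and let $N(W)$ be the number of estimates in the cell $W$. Let $W^+$ and $W^-$ be obtained by moving each endpoint of $W$ by $\rho\hs$ outwards and inwards, respectively ($W^-$ may be empty). For a measure $\mu$ on $\mathbb R$, define
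\[
\lambda_\mu(A,V)=\int_A\int_V\frac1{\hs}\,\phi\Big(\frac{x-t}{\hs}\Big)\,dx\,\mu(dt),
\qquad \kappa=3+\sqrt{c\log(8p^4/\delta)} .
\]
When $\mu$ is the measure $\mu_\theta$ that puts a unit mass at each $\theta_j$, the quantity $\lambda_\mu(A,V)$ approximates the number of coefficients in $A$ with estimates in $V$. Let $\mathcal M$ consist of the measures $\mu$ of total mass $p$ such that
\begin{equation}\label{fit}
\sqrt{\lambda_\mu(\mathbb R,W^-)}-\kappa\le\sqrt{N(W)}\le\sqrt{\lambda_\mu(\mathbb R,W^+)}+\kappa
\quad\text{for every cell }W .
\end{equation}

A {\sl grid interval} is a closed bounded interval whose endpoints are multiples of $h\hs$. The {\sl default interval} of $W$ is the smallest grid interval containing all points within $(M+\rho)\hs$ of $W$. It is essentially a Bonferroni interval. A grid interval $I$ is {\sl acceptable} for $W$ if $\mathcal M$ is nonempty and
\begin{equation}\label{accept}
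e^\epsilon\Big(\sup_{\mu\in\mathcal M}\sqrt{\lambda_\mu(I^c,W^+)}+\kappa\Big)^2\le\alpha N(W).
\end{equation}
Consider the intervals that are acceptable for $W_i$, meet its default interval, and are shorter than that interval. We define $C_i$ to be the shortest of them, taking the leftmost in the event of a tie. If there are none, $C_i$ is the default interval.

These intervals are symmetric. The supremum in \eqref{accept} is found by a linear programme in $\mu$. It is universally measurable, and we make no further comment on measurability.

\begin{theorem}
Under Condition A, the intervals $C_1,\ldots,C_p$ are $(\alpha,\delta)$-valid.
\end{theorem}

\noindent Appendix B contains the proof. The main step shows that a symmetric rule, although it sees the estimates exactly, can do little more than choose a cell and then choose a member of that cell at random.

\section{The lengths of these confidence intervals}

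Define
\[
m(x)=\sum_{j=1}^p\phi\big((x-\theta_j)/\sigma\big),
\]
which measures the number of estimates per standard error near $x$. Let $G_x$ be the distribution that gives weight $\phi((x-\theta_j)/\sigma)/m(x)$ to $\theta_j$, for each $j$. It is the posterior distribution of an oracle who knows $\sigma$ and uses the prior $\mu_\theta/p$. Let $\ell_\alpha(x)$ be the smallest length of a closed interval with $G_x$-probability at least $1-\alpha$. Let $\bar t(x)$ be the mean of $G_x$. We measure the spread of $G_x$ by
\[
\omega(x)=\inf\Big\{b>0:\int e^{|t-\bar t(x)|/b}\,G_x(dt)\le2\Big\}.
\]
Our intervals match the oracle, with no assumption on $\theta$ beyond Condition B.

\begin{theorem}
Suppose that Condition B holds and $0<\eta<\alpha$. For all sufficiently large $p$ and every $(\theta,\sigma)$, with probability at least $1-1/p$,
\[
|C_i|\le\ell_{\alpha-\eta}(X_i)+\eta\big(\sigma+\omega(X_i)\big)
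\quad\text{for all $i$ such that }m(X_i)\ge L^3 .
\]
\end{theorem}

The next result shows that no valid competitor beats the oracle, even for one of these coefficients.

\begin{theorem}
Suppose that Condition B holds and $0<\eta<\alpha$. For all sufficiently large $p$, every $(\theta,\sigma)$ and all symmetric $(\alpha,\delta')$-valid intervals $C_1',\ldots,C_p'$, with probability at least $1-2(\delta'+1/p)/\eta$,
\[
|C_i'|\ge\ell_{\alpha+\eta}(X_i)\quad\text{for all $i$ such that }m(X_i)\ge L^3 .
\]
\end{theorem}

\noindent These two theorems are proved in Appendix C. Few coefficients are left out by the requirement $m(X_i)\ge L^3$. In Model F, if the $\theta_j$ lie in $k$ intervals of length $\sigma$, the expected number left out is $O(kL^{7/2})$; see Appendix D.

For an example in Model F, suppose that $\sqrt p$ coefficients equal $5\sigma\sqrt L$ and the rest are zero. Select the $\sqrt p$ largest estimates. The intervals of \cite{BY} have length asymptotic to $2\sigma\sqrt L$. For $x$ within $\sigma\sqrt L/2$ of the nonzero value, and large $p$, we have $m(x)\ge L^3$ and $G_x(\{0\})\le p^{-9}$. Hence $\ell_{\alpha-\eta}(x)=0$ and $\omega(x)\le\sigma$. All but a vanishing fraction of our selected intervals therefore have length $o(\sigma)$.

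We now turn to the average length. We call a sequence of parameter values {\sl crowded} if all but $o(p/\sqrt L)$ of the $\theta_j$ lie in a union of $o(p/L^4)$ intervals of length $\sigma$. This is a weak requirement. It holds, for instance, whenever $\|\theta\|_\infty\le\sigma p^{0.99}$. We call the sequence {\sl sparse} if the number of nonzero $\theta_j$ is $o(p/\sqrt L)$, whatever their magnitudes. Sparse sequences are crowded.

\begin{theorem}
Suppose that Condition B holds. Along every crowded sequence,
\begin{equation}\label{avg}
\limsup_{p\to\infty}\ \frac1p\sum_{i=1}^pE\,\frac{|C_i|}{2z_{\alpha/2}\,\hs}
\ \le\ \frac{\phi(z_\alpha)}{\alpha\,z_{\alpha/2}} .
\end{equation}
Along every sparse sequence, the left-hand side is zero.
\end{theorem}

\noindent Appendix D contains the proof. For $1-\alpha=0.9$, $0.95$ and $0.99$, the right-hand side of \eqref{avg} is less than $1.068$, $1.053$ and $1.035$, respectively. For no symmetric $(\alpha,o(1))$-valid intervals in Model F can it be replaced by a number less than 1. To see this, take $\theta_j=\sigma j/\sqrt p$, for which $G_x$ approaches $N(x,\sigma^2)$ away from the ends of the range, and apply Theorem 3.

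\section{Confidence intervals when the widths are equal, the rule is unrestricted or the coefficients are widely scattered}

Theorem 4 uses variable widths, symmetry of the rule and crowding of the coefficients. None of these can be dropped.

\begin{theorem}
Consider case (i) of Lemma 1 with $R=I$ and $\sigma=1$, and suppose that $\delta'\to0$.
\begin{enumerate}
\item[(a)] Suppose that symmetric $(\alpha,\delta')$-valid intervals have a common length, which may depend on the data. Along some sparse sequence, this length is at least $(1-o(1))\sqrt{2L}$ with probability tending to 1.
\item[(b)] Suppose that intervals satisfy \eqref{valid}, with $\delta'$ in place of $\delta$, for all rules, whether symmetric or not. Along some crowded sequence, at least half of them have length at least $\sqrt{L/2}$ with probability tending to 1.
\item[(c)] For any symmetric $(\alpha,\delta')$-valid intervals, the conclusion of (b) holds along some sequence that is not crowded.
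\end{enumerate}
\end{theorem}

\noindent Appendix E contains the proof. Part (b) is a form of the familiar fact that protection against all rules amounts to simultaneous inference \cite{Berk}.

\section{Variable-width confidence intervals that also include the point estimators and have ordinary coverage}

In this section we consider Model F. By the hard thresholding, LASSO, adaptive LASSO and SCAD estimates of $\theta_i$, we mean the four functions displayed in Section 2 of \cite{FK}, applied to $X_i$. For orthogonal regressors of equal length, these are the penalized maximum likelihood estimates. If the threshold is at most $\tau\hs$, each of them lies between $X_i$ and
\[
S_i=\operatorname{sign}(X_i)\,(|X_i|-\tau\hs)_+ .
\]
Let $T\sim t_{n-p}$ and choose $\tau$ such that $P(T>\tau)\le\alpha/2$. Define $q$ by $P(T>q)+P(T>\tau)=\alpha$. Let $H_i$ be the smallest interval containing $C_i$, $S_i$ and $X_i\pm q\hs$. If $C_i$ is omitted, this is essentially the modified Pratt interval of Benjamini, Hochberg and Stark \cite{BHS}.

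\begin{theorem}
In Model F, the intervals $H_1,\ldots,H_p$ have the following properties.
\begin{enumerate}
\item[(a)] They are $(\alpha,\delta)$-valid.
\item[(b)] $P(\theta_i\in H_i)\ge1-\alpha$ for every $i$ and every $(\theta,\sigma)$.
\item[(c)] For all data, $H_i$ includes the four point estimates at every threshold up to $\tau\hs$.
\item[(d)] In case (i) of Lemma 1, suppose that $\tau\to\infty$ and $\tau=O(\sqrt L)$. Along every sparse sequence,
\[
\frac1p\sum_{i=1}^p\frac{E|H_i|}{2z_{\alpha/2}\,\sigma}\ \longrightarrow\
\frac{(1-\alpha)z_\alpha+\phi(z_\alpha)}{z_{\alpha/2}} .
\]
No intervals with property (b) have a smaller lower limit.
\end{enumerate}
\end{theorem}

\noindent Appendix E contains the proof. The limit in (d) is the bound of Pratt \cite{Pratt}, and it equals $0.85$ for $1-\alpha=0.95$. Its square, $0.72$, may be compared with the value of about $0.8$ obtained in \cite{FK} at a zero coefficient, for thresholds up to $1.96$ and without protection against selection. Theorem 6 allows thresholds such as $2\hs\sqrt L$, at which all zero coefficients are discarded with probability tending to 1. This is consistent with Theorem 1 of \cite{FK}: a coefficient near half the threshold does receive a long interval, but under sparsity there are few such coefficients.

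\section{Conclusion}

When the selection rule treats the regressors symmetrically, valid inference after selection does not require the rule to be known. With variable widths, it costs very little in average length, and under sparsity it can be combined with the largest possible gain over the standard interval.

The results have limitations. Validity is exact, but the statements about length are asymptotic, no rate is given, and our constants are too generous for moderate $p$. Isolated estimates, typically including the single largest, receive the default interval. Selection by the LASSO itself is covered for orthogonal and exchangeable random designs, but not for a general fixed design. The targets are the coefficients of the full model. Finally, we do not know whether the right-hand side of \eqref{avg} can be reduced to exactly 1.

\appendix

\section{Proof of Lemma 1}

We use the bound $P(|Z_j|>u)\le e^{-u^2/2}$, which gives $P(\|Z\|_\infty>M)\le\delta/8$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The $i$th unit vector is $e_i$. Suppose that $|X_i-X_j|\le h\hs$.

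In Model F, take $Z=(X-\theta)/\sigma$ and $c=\|R\|$. Exchanging the labels adds $(X_j-X_i)(e_i-e_j)$ to $X$. Hence
\begin{equation}\label{lrF}
\log\frac{f(d)}{f(d^{ij})}\le2\,\frac{h\hs}{\sigma}\,\|R^{-1}Z\|_\infty+\Big(\frac{h\hs}{\sigma}\Big)^2\|R^{-1}\| .
\end{equation}

In Model R, put $\Gamma=D^TD$, $X^\circ=\theta+\sigma D^TU$ and $\Delta=\theta_j-\theta_i$. Exchanging the columns has the same effect on $f$ as adding $\Delta(e_i-e_j)$ to $\theta$. Expanding the residual sum of squares gives
\[
\sigma^2\log\frac{f(d)}{f(d^{ij})}=\Delta(X^\circ_j-X^\circ_i)+\Delta^2\Big(\frac{\Gamma_{ii}+\Gamma_{jj}}2-\Gamma_{ij}-1\Big).
\]
Now $|\Delta|\le b$, where $b=h\hs+2\|X-\theta\|_\infty$. Thus
\begin{equation}\label{lrR}
\log\frac{f(d)}{f(d^{ij})}\le\frac{b\,(h\hs+2\|X-X^\circ\|_\infty)+2b^2\|\Gamma-I\|_{\max}}{\sigma^2}.
\end{equation}
For least squares, take $Z=\Gamma^{-1/2}D^TU$, which is $N(0,I)$ and independent of $D$. Then $c=1$ and
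\begin{equation}\label{ls}
X-\theta-\sigma Z=\sigma(\Gamma^{-1/2}-I)Z,\qquad X-X^\circ=\sigma(\Gamma^{-1/2}-\Gamma^{1/2})Z .
\end{equation}

In both models, with least squares, the distribution of $(\|X-\theta-\sigma Z\|_\infty+M|\hs-\sigma|)/\hs$ is free of $(\theta,\sigma)$. So is that of the right-hand side of \eqref{lrF} or \eqref{lrR}. Taking $\rho$ and $\epsilon$ to be the upper $\delta/8$ quantiles of these two variables proves Condition A.

For Condition B, we may take $\sigma=1$. Each bound below holds on $\{\|Z\|_\infty\le M\}$, apart from an event of probability $o(1/p)$, with nonrandom implied constants.

In case (i), normal and chi-squared tail bounds give $\|R^{-1}Z\|_\infty=O(\sqrt L)$ and $|\hs-1|=O(\sqrt{L/(n-p)})$. We may therefore take $\rho=O(L/\sqrt{n-p})$ and $\epsilon=O(L^{-1/2})$.

In case (ii), all singular values of $D$ are within $2\sqrt{p/n}$ of 1, with probability at least $1-2e^{-p/2}$ \cite{DS}. Conditioning on $D$ shows that both vectors in \eqref{ls} have maximum norm $O(\sqrt{pL/n})$. Also, $|\hs-1|=O(\sqrt{L/n})$. We may take $\rho=O(\sqrt{pL/n})$ and $\epsilon=O(L^{-1/2}+L\sqrt{p/n})$.

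In case (iii), put $\gamma=2M/\sqrt n$. Let $\tilde\theta$ be the minimizer of $\|Y-Dt\|+\gamma\|t\|_1$ that has the smallest Euclidean norm \cite{BCW}. Debiasing in the manner of \cite{ZZ}, put
\[
X=\tilde\theta+D^T(Y-D\tilde\theta),\qquad \hs=\|Y-D\tilde\theta\|/\sqrt n ,
\]
with $\hs$ replaced by $\|Y\|/\sqrt n$ if the residual is zero. Take $Z=\sqrt n\,D^TU/\|U\|$, which is $N(0,I)$ given $U$. By Bernstein's inequality, $\|\Gamma-I\|_{\max}$ and $\|U\|/\sqrt n-1$ are $O(\sqrt{L/n})$. Let $u=\tilde\theta-\theta$ and let $S$ be the support of $\theta$. Since $\|D^TU\|_\infty\le\gamma\|U\|/2$, convexity and the definition of $\tilde\theta$ give
\[
-\tfrac12\gamma\|u\|_1\le\|U-Du\|-\|U\|\le\gamma(\|u_S\|_1-\|u_{S^c}\|_1).
\]
Hence $\|u\|_1\le4s\|u\|_\infty$. The optimality condition $\|D^T(U-Du)\|_\infty\le\gamma\|U-Du\|$ then gives
\[
\|u\|_\infty\le\tfrac32\gamma\|U\|+(\gamma^2+\|\Gamma-I\|_{\max})\|u\|_1 .
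\]
As $s(\gamma^2+\|\Gamma-I\|_{\max})\to0$, we obtain $\|u\|_1=O(s\sqrt L)$. Consequently,
\[
\|X-X^\circ\|_\infty=\|(I-\Gamma)u\|_\infty=O(sL/\sqrt n),\qquad |\hs-1|=O(\sqrt{L/n}+sL/n),
\]
and $\|X^\circ-\theta-Z\|_\infty=O(L/\sqrt n)$. By \eqref{lrR}, we may take $\rho=O(sL/\sqrt n)$ and $\epsilon=O(L^{-1/2}+sL^{3/2}/\sqrt n)$. \qed

\section{Proof of Theorem 1}

Fix $(\theta,\sigma)$ and put $N(A,W)=\#\{j:\theta_j\in A,\ X_j\in W\}$. Let $\mathcal E$ be the event that $M|\hs-\sigma|\le\rho\hs$ and
\begin{equation}\label{counts}
\sqrt{\lambda_{\mu_\theta}(A,W^-)}-\kappa\le\sqrt{N(A,W)}\le\sqrt{\lambda_{\mu_\theta}(A,W^+)}+\kappa
\end{equation}
for every cell $W$ and every set $A$ that is an interval or the complement of an interval. On $\mathcal E$ we have $\mu_\theta\in\mathcal M$. Let $\mathcal G$ be the event that (A1), (A2) and $\mathcal E$ all occur.

\begin{lemma}
$P(\mathcal G)\ge1-\delta$.
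\end{lemma}

\begin{proof}
We use the following case of Theorem 1 of Chen, Dafnis and Paouris \cite{CDP}. If $Z$ is a normal vector with $N(0,1)$ components and covariance matrix at most $cI$, then
\[
E\prod_j g_j(Z_j)\le\prod_j\big(Eg_j(Z_j)^c\big)^{1/c}
\]
for all nonnegative measurable functions $g_j$.

For a nonempty index set $J$ and an interval $V$, let $K(V)=\#\{j\in J:\theta_j+\sigma Z_j\in V\}$ and $\Lambda(V)=EK(V)$. The inequality gives $Ee^{uK/c}\le\exp\{\Lambda(e^u-1)/c\}$ for all real $u$. For $y,\Lambda>0$, choose $e^u=\sqrt{y/\Lambda}$. Since $u\ge1-e^{-u}$,
\[
uy-\Lambda(e^u-1)\ge(\sqrt y-\sqrt\Lambda)^2 .
\]
Markov's inequality, applied to each tail, now gives
\begin{equation}\label{chern}
P\big(|\sqrt K-\sqrt\Lambda|>k\big)\le2e^{-k^2/c},\qquad k>0 .
\end{equation}

As $A$ varies, there are at most $2p^2$ nonempty sets $J=\{j:\theta_j\in A\}$. For each of them, cut the line into $\#J$ intervals of $\Lambda$-measure 1. There are at most $p^2$ unions of consecutive pieces. Apply \eqref{chern} to all of these unions with $k=\kappa-3$. The total exceptional probability is at most $4p^4e^{-k^2/c}=\delta/2$. Every interval lies between two such unions, the inner one possibly empty, whose $\Lambda$-measures differ by at most 2. Outside the exceptional event, therefore,
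\[
|\sqrt{K(V)}-\sqrt{\Lambda(V)}|\le k+\sqrt2\quad\text{for all such $J$ and all intervals }V .
\]

Suppose also that (A1) holds. Put $r=\|X-\theta-\sigma Z\|_\infty$, and let $V^+$ and $V^-$ be $W$ with its endpoints moved outwards and inwards by $r$. Then $K(V^-)\le N(A,W)\le K(V^+)$. For $|\zeta|\le M$, the points $\theta_j+\sigma\zeta$ and $\theta_j+\hs\zeta$ differ by at most $\rho\hs-r$. Since $pe^{-M^2/2}\le1$, it follows that
\[
\Lambda(V^+)\le\lambda_{\mu_\theta}(A,W^+)+1,\qquad \lambda_{\mu_\theta}(A,W^-)\le\Lambda(V^-)+1 .
\]
These inequalities imply \eqref{counts}, because $k+\sqrt2+1\le\kappa$.
\end{proof}

\begin{lemma}
For every symmetric selection rule and every symmetric list of sets $A_1(d),\ldots,A_p(d)$,
\[
E\Big[\one_{\mathcal G}\sum_iw_i\,\one(\theta_i\in A_i)\Big]\le
e^\epsilon\,E\Big[\one_{\mathcal E}\sum_jw_j\,\frac{N(A_j,W_j)}{N(W_j)}\Big].
\]
\end{lemma}

\begin{proof}
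Put $g_{ij}(d)=\one_{\mathcal E}\,\one(W_i=W_j)/N(W_j)$, so that $\sum_jg_{ij}=\one_{\mathcal E}$. If $W_i=W_j$, then passing from $d$ to $d^{ij}$ changes neither $\hs$ nor the cell of any estimate. It therefore changes none of the counts $N(A,W)$. If $W_i\ne W_j$, this remains so after the exchange. Hence $g_{ij}(d^{ij})=g_{ij}(d)$. By (A2),
\begin{align*}
E\big[\one_{\mathcal G}\,w_i\,\one(\theta_i\in A_i)\big]
&\le e^\epsilon\sum_j\int g_{ij}(d)\,w_i(d)\,\one\big(\theta_i\in A_i(d)\big)f(d^{ij})\,d\nu\\
&=e^\epsilon\sum_j\int g_{ij}(d)\,w_j(d)\,\one\big(\theta_i\in A_j(d)\big)f(d)\,d\nu .
\end{align*}
The equality results from substituting $d^{ij}$ for $d$. This substitution preserves $\nu$, and symmetry gives $w_i(d^{ij})=w_j(d)$ and $A_i(d^{ij})=A_j(d)$. Now sum over $i$, using $\sum_i\one(W_i=W_j)\one(\theta_i\in A_j)=N(A_j,W_j)$.
\end{proof}

To prove Theorem 1, let $A_i$ be empty if $C_i$ is the default interval, and let $A_i=C_i^c$ otherwise. On $\mathcal G$ we have $|X_i-\theta_i|\le(M+\rho)\hs$, so that $\theta_i$ belongs to the default interval of $W_i$. On this event, therefore, $\theta_i\notin C_i$ implies $\theta_i\in A_i$. On $\mathcal E$, the inequalities \eqref{accept} and \eqref{counts} give $e^\epsilon N(A_j,W_j)\le\alpha N(W_j)$. By Lemma 3, the contribution of $\mathcal G$ to the left-hand side of \eqref{valid} is at most $\alpha E\sum_jw_j$. By Lemma 2, the contribution of its complement is at most $\delta$. \qed

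\section{Proofs of Theorems 2 and 3}

By a change of scale, we may take $\sigma=1$. For a measure $\mu$ of mass $p$, put
\[
m_\mu(A,x)=\int_A\phi(x-t)\,\mu(dt),\quad m_\mu(x)=m_\mu(\mathbb R,x),\quad G_{\mu,x}(A)=\frac{m_\mu(A,x)}{m_\mu(x)} .
\]
For $\mu=\mu_\theta$, the last two quantities are $m(x)$ and $G_x(A)$. All order symbols in this appendix are uniform in $\theta$, $\mu$, $A$, $x$, $W$ and the data in $\mathcal E$. For nonnegative quantities, we write $a\approx b$ if $|a-b|\le o(1)(b+L^3)$. This relation is symmetric and transitive.

\begin{lemma}
On $\mathcal E$, the following hold for all $\mu\in\mathcal M$.
\begin{enumerate}
\item[(a)] $m_\mu(x)\approx m(x)$ for all $x$.
\item[(b)] If $m(x)\ge L^3$ and $x$ is within distance $h$ of the cell $W$, then $N(W)=(1+o(1))\,h\,m(x)$ and
\[
\big(\sqrt{\lambda_\mu(A,W^+)}+\kappa\big)^2\big/N(W)=G_{\mu,x}(A)+o(1).
\]
\end{enumerate}
\end{lemma}

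\begin{proof}
On $\mathcal E$ we have $\hs=1+o(L^{-3/2})$ and $|W^\pm|=(1+o(1))h$. Suppose that $x$ is within $h$ of $W$ and that $y\in W^+$. If $|x-t|\le2\sqrt L$, the $N(t,\hs^2)$ density at $y$ is $(1+o(1))\phi(x-t)$, because $h\sqrt L+L|\hs-1|\to0$. If $|x-t|>2\sqrt L$, both this density and $\phi(x-t)$ are at most $1/p$ for large $p$. Hence
\[
\lambda_\mu(A,W^\pm)/h=(1+o(1))\,m_\mu(A,x)+O(1)\approx m_\mu(A,x).
\]
Now $\kappa/\sqrt h=O(L)$. Also, $|\sqrt a-\sqrt b|=O(L)$ implies $a\approx b$, since $L\sqrt b\le L^{-1/2}(b+L^3)$. Using \eqref{fit}, we obtain
\[
N(W)/h\approx m_\mu(x),\qquad \big(\sqrt{\lambda_\mu(A,W^+)}+\kappa\big)^2/h\approx m_\mu(A,x).
\]
The first relation holds for both $\mu$ and $\mu_\theta$, which proves (a). When $m(x)\ge L^3$, all of the errors are $o(m(x))$, which proves (b).
\end{proof}

\begin{lemma}
For each $\eta>0$ there is $\xi>0$ with the following property. Let $P$ and $Q$ be probability measures on $\mathbb R$ such that $\int e^{|t|}dP\le2$ and
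\[
\Big|\int e^{ut}dQ\Big/\int e^{ut}dP-1\Big|\le\xi\quad\text{for all }u\in[0,1].
\]
Then the L\'evy distance between $P$ and $Q$ is less than $\eta/4$.
\end{lemma}

\begin{proof}
Suppose not, and take counterexamples $(P_k,Q_k)$ with $\xi=1/k$. By tightness, we may assume that $P_k$ converges weakly to a probability measure $P$. By uniform integrability, the moment generating functions of $P_k$ converge to that of $P$ on $(-1,1)$. Those of $Q_k$ therefore have the same limit on $[0,1)$.

Multiply $Q_k$ and $P$ by $e^{t/2}$ and normalize. The moment generating functions of the resulting distributions converge on $(-1/2,1/2)$, so these distributions converge weakly, by the continuity theorem for moment generating functions. The normalizing constants also converge. Hence $\int g\,dQ_k\to\int g\,dP$ for every continuous $g$ of compact support. Since $P$ has mass 1, $Q_k$ converges weakly to $P$. This is a contradiction.
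\end{proof}

\noindent{\sl Proof of Theorem 2.} We prove slightly more. For large $p$, on $\mathcal G$,
\begin{equation}\label{local}
|C_i|\le\ell_{\alpha-\eta}(x)+\eta(1+\omega(x))
\quad\text{whenever }|x-X_i|\le h\text{ and }m(x)\ge L^3 .
\end{equation}
Suppose that $\bar t(x)\ge x$; the other case is the mirror image. For every $\mu$,
\[
\int e^{u(t-x)}G_{\mu,x}(dt)=e^{u^2/2}\,m_\mu(x+u)/m_\mu(x).
\]
For $\mu=\mu_\theta$ and $u\in[0,1]$, the left-hand side is at least 1, by Jensen's inequality. Thus $m(x+u)\ge e^{-1/2}L^3$. By Lemma 4(a), the ratio of the moment generating functions of $G_{\mu,x}$ and $G_x$ is $1+o(1)$, uniformly in $u\in[0,1]$ and $\mu\in\mathcal M$.

Put $b=1+\omega(x)$, and apply Lemma 5 to the distributions of $(t-\bar t(x))/b$ under $G_x$ and $G_{\mu,x}$. Take an interval of length $\ell_{\alpha-\eta}(x)$ with $G_x$-probability at least $1-\alpha+\eta$. Extend it by $\eta b/4$ at each end, and then to the smallest grid interval $I$ that contains it. For large $p$,
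\[
\sup_{\mu\in\mathcal M}G_{\mu,x}(I^c)\le\alpha-\eta/2,\qquad |I|\le\ell_{\alpha-\eta}(x)+\eta b .
\]
By Lemma 4(b) and $\epsilon\to0$, the interval $I$ is acceptable for $W_i$. By \eqref{counts}, $N(I^c,W_i)<N(W_i)$. Hence $I$ contains some $\theta_j$ with $X_j\in W_i$, and so it meets the default interval. It follows that $|C_i|\le|I|$, which proves \eqref{local}. \qed

\medskip
\noindent{\sl Proof of Theorem 3.} Let $F$ be the event that some $i$ satisfies $m(X_i)\ge L^3$ and $|C_i'|<\ell_{\alpha+\eta}(X_i)$. On $F$, choose such an $i$ uniformly at random. Otherwise, make no choice. This rule is symmetric, because $m$ and $\ell_{\alpha+\eta}$ are fixed functions. Validity gives
\[
E\sum_iw_i\one(\theta_i\in C_i')\ge(1-\alpha)P(F)-\delta' .
\]
If $w_j>0$, then $G_{X_j}(C_j')<1-\alpha-\eta$. On $\mathcal E$, \eqref{counts} and Lemma 4(b) then give $N(C_j',W_j)/N(W_j)\le1-\alpha-\eta+o(1)$. By Lemmas 2 and 3, with $A_i=C_i'$,
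\[
E\sum_iw_i\one(\theta_i\in C_i')\le(1-\alpha-\eta/2)P(F)+1/p
\]
for large $p$. Comparison of the two bounds completes the proof. \qed

\section{Proof of Theorem 4}

Take $\sigma=1$. Let $J$ be uniform on $\{1,\ldots,p\}$, independently of everything else, and put $x=\theta_J+Z_J$. Then $x$ has density $m/p$, and the conditional distribution of $\theta_J$ given $x$ is $G_x$. The variable $V=\theta_J-x$ is $N(0,1)$.

\begin{lemma}
For $0<a<1/2$ and every $\theta$, we have $E\ell_a(x)\le2\phi(z_a)/a$ and $E\omega(x)\le6$. If $\theta$ has $s$ nonzero components, then $E\ell_a(x)\le(2/a)\sqrt{s/p}$.
\end{lemma}

\begin{proof}
Let $Q_x$ be the conditional quantile function of $V$ given $x$. For each $u\in(0,a)$, the interval $[Q_x(u),Q_x(1-a+u)]$ has conditional probability at least $1-a$. Averaging its length over $u$, and using $y\le z_a+(y-z_a)_+$, gives
\[
\ell_a(x)\le\frac1a\int_{1-a}^1Q_x(u)\,du-\frac1a\int_0^aQ_x(u)\,du
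\le2z_a+\frac1aE\big[(|V|-z_a)_+\,\big|\,x\big].
\]
Since $E(|V|-z_a)_+=2\phi(z_a)-2az_a$, the first bound follows.

Let $K=E(e^{|V|}\mid x)$, so that $K\ge1$ and $EK<3$. By Jensen's inequality, $e^{|\bar t(x)-x|}\le K$, and so $\int e^{|t-\bar t(x)|}dG_x\le K^2$. A second use of this inequality gives $\int e^{|t-\bar t(x)|/(2K)}dG_x\le K^{1/K}\le2$. Thus $\omega(x)\le2K$, which gives the second bound.

Finally, $\ell_a(x)=0$ unless $G_x(\mathbb R\setminus\{0\})>a$. By Markov's inequality, this has probability at most $s/(pa)$. Chebyshev's inequality gives $\ell_a(x)^2\le4E(V^2\mid x)/a$. The third bound follows by the Cauchy--Schwarz inequality.
\end{proof}

Suppose that all but $p_0$ of the coefficients lie in $k$ intervals of unit length. The set of points within $2\sqrt L$ of these intervals has Lebesgue measure at most $k(4\sqrt L+1)$. The probability that $x$ falls outside this set is at most $p_0/p+p^{-2}$. Hence
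\[
p\,P\big(m(x)<L^3\big)\le p_0+1+k(4\sqrt L+1)L^3 .
\]
Along a crowded sequence, this shows that $P(m(x)<L^3)=o(L^{-1/2})$.

For all data, $|C_J|/\hs=O(\sqrt L)$. The events $\{m(x)<L^3\}$ and $\mathcal G^c$ therefore contribute $o(1)$ to $E(|C_J|/\hs)$. On $\mathcal G$, we have $\hs=1+o(1)$ and, for large $p$, $|x-X_J|\le h$. By \eqref{local} and Lemma 6,
\[
\frac1p\sum_iE\,\frac{|C_i|}{\hs}\le E\ell_{\alpha-\eta}(x)+7\eta+o(1).
\]
Apply the first or the third bound of Lemma 6, let $p\to\infty$, and then let $\eta\to0$. \qed

\section{Proofs of Theorems 5 and 6}

\noindent{\sl Proof of Theorem 5.} For (a), let $s=\lceil L^4\rceil$ coefficients equal $b=\sqrt{2\log((p-s)/s)}$, and let the rest be zero. Then $b=(1-o(1))\sqrt{2L}$, and $G_b$ gives probability $1/2$ to each of $0$ and $b$. For $|x-b|\le2h$, these probabilities under $G_x$ are $1/2+o(1)$, and $m(x)\ge L^3$ for large $p$. Choose $\eta\in(0,\alpha)$ with $\alpha+\eta<1/2$. Then $\ell_{\alpha+\eta}(x)=b$ for these $x$ and large $p$. By Lemma 4(b), the cell containing $b$ is occupied on $\mathcal E$. Theorem 3 now gives (a).

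For (b) and (c), put $b=\sqrt{L/2}$ and consider the vectors with $\theta_j\in\{jH,jH+b\}$. Take $H=0$ for (b) and $H=5\sqrt L$ for (c). We first show that, uniformly over these vectors, all $p$ intervals cover with probability tending to 1.

In (b), let $F$ be the event that some interval fails to cover, and on $F$ choose such an interval. Then $P(F)\le\alpha P(F)+\delta'$, so that $P(F)\to0$. In (c), let $F$ be the event that, for some $i$, the $i$th interval omits the component of $\theta$ nearest to $X_i$. On $F$, choose such an $i$ uniformly. This rule is symmetric. With probability at least $1-1/p$, we have $\|X-\theta\|_\infty\le2\sqrt L$, and the nearest component is then $\theta_i$ for every $i$. Hence $P(F)-1/p\le\alpha P(F)+\delta'$, and the claim follows.

Now let the $\theta_j$ be independent and uniform on their two values. They are also independent given the data. With probability tending to 1, at least $3p/4$ indices satisfy $|X_j-jH-b/2|\le b$. For these indices the posterior log odds are at most $b^2=L/2$ in absolute value, so each of the two values has posterior probability at least $1/(1+\sqrt p)$. If, in addition, at least $p/2$ intervals are shorter than $b$, then the posterior probability that all intervals cover is at most
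\[
\big(1-1/(1+\sqrt p)\big)^{p/4},
\]
which tends to 0. The probability that at least $p/2$ intervals are shorter than $b$ must therefore tend to 0. This holds on average over the vectors considered, and hence along some sequence of them. \qed

\medskip
\noindent{\sl Proof of Theorem 6.} Parts (a) and (c) follow from the definition of $H_i$ and Theorem 1. For (b), suppose that $\theta_i\ge0$; the other case is the mirror image. With probability $1-\alpha$, we have $-q\hs\le X_i-\theta_i\le\tau\hs$. On this event,
\[
S_i\le\max(0,X_i-\tau\hs)\le\theta_i\le X_i+q\hs ,
\]
so that $\theta_i\in H_i$.

For (d), take $\sigma=1$ and let $s$ be the number of nonzero coefficients. Let $F$ be the event that more than $2s/(1-\alpha)$ of the intervals $C_i$ omit zero. On $F$, choose one of these uniformly. It fails to cover with probability at least $(1+\alpha)/2$, so \eqref{valid} gives $P(F)\le2/((1-\alpha)p)$. The expected number of indices with $\theta_i\ne0$ or $0\notin C_i$ is therefore $O(s+1)$. Since $|H_i|/\hs=O(\sqrt L)$ for all data, these indices contribute $o(1)$ to the average of $E(|H_i|/\hs)$.

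For each remaining index, $H_i$ is contained in the union of $C_i$ and the smallest interval containing $0$ and $X_i\pm q\hs$. Thus
\[
|H_i|/\hs\le q+\max(q,|X_i|/\hs)+|C_i|/\hs .
\]
Here $q\to z_\alpha$, and $X_i/\hs\sim t_{n-p}$ when $\theta_i=0$. The expectation of the first two terms tends to $2\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}$. By Theorem 4, the average expectation of the last term tends to 0. Replacing $|H_i|/\hs$ by $|H_i|$ changes each expectation by $O(\sqrt L)\,E|\hs-1|=o(1)$. This proves the upper bound.

The lower bound is Pratt's argument \cite{Pratt}. Let $H_i'$ be any interval with property (b), and suppose that $\theta_i=0$. The vector $\theta+tRe_i$ has $i$th component $t$, and its Mahalanobis distance from $\theta$ is $|t|$. By the Neyman--Pearson lemma, $P_\theta(t\in H_i')\ge\Phi(z_\alpha-|t|)$. Therefore
\[
E_\theta|H_i'|\ge\int_{-\infty}^\infty\Phi(z_\alpha-|t|)\,dt=2\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}.
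\]
This applies to $p-o(p)$ of the coefficients, which completes the proof. \qed

\end{document}
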